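# Second-Order Limits of Individually Secure Coding for Many Non-Uniform Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must be kept from an eavesdropper, on unobserved links, in a shared seed, or under an ideal cipher, to hide every value of any $k$ out of $\ell$ non-uniform messages. The messages are independent length-$n$ blocks of a known memoryless source with entropy $H$ and varentropy $\sigma^2$. Security is information-theoretic, and the encoder may use private randomness. First, we show that this number equals the threshold of a planted detection problem, up to constant factors in the error and leakage and an additive term logarithmic in them. Second, for a growing, subexponential number of messages, and for error and leakage that vanish not too quickly, we find its second-order term with the exact constant. The term changes form near $k=\sqrt\ell$. For example, if $k=\ell^\kappa$ with $0<\kappa<\frac12$ and the error and leakage are polynomially small in $\ell$, the optimum is $knH+(1+o(1))\sigma k\sqrt{2(1-2\kappa)n\ln\ell}$. Finally, we find the first-order term for exponentially many messages. It exceeds $knH$ when $\ell/k^2$ grows exponentially. Both limits are attained without a shared seed.

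## I. Introduction

Alice wishes to deliver $\ell$ non-uniform messages to Bob over $\ell$ noiseless links. An eavesdropper, Eve, must learn almost nothing about any $k$ of them. Alice can keep a small part of her transmission from Eve, because some links are untapped or because she encrypts them. We ask how small this part can be.

The idea of protecting messages by mixing them with one another is due to Carleial and Hellman [1]. It was developed for networks, under the name individual security (IS), in [2]. The hybrid cryptosystem HUNCC [3] mixes uniform messages and encrypts only a few links.

Tarnopolsky and Cohen [4] extended HUNCC to non-uniform messages. Their scheme, NU-HUNCC, compresses each message to $\tilde n$ almost uniform bits using a seed of $d_J$ bits, and they report $n^{0.7214}\le d_J\le n^{0.7331}$. It encrypts $c\ge k$ links and all the seeds, a total of $c\tilde n+\ell d_J$ bits. Their analysis lets $\ell$ grow with $n$, subject to $\ell=o(2^{n^\beta}/\tilde n)$ for some $\beta<\frac12$. The extended version [5] adds linear mixing and a converse that bounds the number of protected messages by the number of unobserved links. This count does not determine the overhead caused by non-uniformity.

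Several earlier works treat non-uniform data. Hayashi and Matsumoto [6] studied secure multiplexing of a fixed number of messages. Chou et al. [7] showed that uniform compression needs a seed of order at least $\sqrt n$ when the seed is the only randomness, and that slightly more suffices. Russell and Wang [8] and Dodis and Smith [9] gave short-key ciphers for sources of high min-entropy, and Ryabko [10] combined these with randomized compression. Calmon et al. [11] related key length to the size of Eve's list. To our knowledge, none of these works determines the cost of protecting every value of every $k$-subset as $\ell$ grows, which is the requirement in [4].

We determine this cost for a known memoryless source and encoders with private randomness. First, we prove one-shot bounds that reduce the coding problem to detecting $k$ planted messages of large self-information (Theorem 1). Second, we find the exact second-order term when $\ln\ell=o(n)$ and the error and leakage vanish, with the logarithms of their inverses both $O(\sqrt n)$ and $o(\ell-k)$ (Theorem 2). The optimal overhead is $o(\sqrt n)$ bits per message, compared with the $d_J$ seed bits of NU-HUNCC. Finally, we show that some upper limit on $\ell$ is unavoidable: when $\ell/k^2$ grows exponentially in $n$, even the first-order cost increases (Theorem 3).

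A transition at $k=\sqrt\ell$ is familiar from sparse detection [12], [13]. Collier, Comminges and Tsybakov [14] showed that the sum of a $k$-sparse vector in Gaussian noise is estimated with minimax error of order $k\sqrt{\ln(1+\ell/k^2)}$. We borrow thresholded sums and the second-moment method from this literature. The reduction from secure coding and the sharp constants for the resulting problem are the contributions of this paper.

## II. System Model

Fix a non-uniform distribution $p$ with full support on a finite alphabet $\mathcal V$. Let $H$ and $\sigma^2>0$ be the mean and variance of $\log(1/p(V))$ for $V\sim p$. We write $\log$ for base 2 and $\ln$ for base $e$.

The messages $V_1,\dots,V_\ell$ are independent with law $p^{\otimes n}$. For $\mathcal K\subseteq\mathcal L=\{1,\dots,\ell\}$, let
$$\imath(v_{\mathcal K})=-\log\mathbb P[V_{\mathcal K}=v_{\mathcal K}].$$

Each link carries one symbol from an alphabet of size $2^m$. Alice and Bob share a secret seed $U$, uniform on $2^d$ values and independent of the messages. The sizes $2^m$ and $2^d$ are integers, but $m$ and $d$ need not be. Alice maps $(V_{\mathcal L},U)$ to link symbols $X_{\mathcal L}$ by an arbitrary stochastic encoder. Bob computes an estimate $\hat V_{\mathcal L}$ as a function of $(X_{\mathcal L},U)$.

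### A. Security against IT-Eve

IT-Eve is computationally unbounded and observes $X_{\mathcal W}$ for a set $\mathcal W$ of $w$ links, where $1\le w\le\ell$. We use the criterion of [4, Definition 1], with $\mathbb V$ denoting half the $L_1$ distance.

**Definition 1.** A code is *$k$-IS with error $\epsilon_e$ and leakage $\epsilon_s$* if $\mathbb P[\hat V_{\mathcal L}\ne V_{\mathcal L}]\le\epsilon_e$ and
$$\mathbb V\big(p_{X_{\mathcal W}|V_{\mathcal K}=v_{\mathcal K}},\,p_{X_{\mathcal W}}\big)\le\epsilon_s$$
for all $|\mathcal W|=w$, all $|\mathcal K|=k$ and all $v_{\mathcal K}$. Its *hidden length* is
$$B=(\ell-w)m+d .$$
We denote by $B^*$ the infimum of $B$ over all $w,m,d$ and all such codes.

### B. Partial Encryption against Crypto-Eve

Crypto-Eve observes every link, but $c$ links and the seed are encrypted. If the cipher is ideal, so that its output is independent of its input, she is IT-Eve with one fixed set of $w=\ell-c$ links. Then $B$ is the number of encrypted bits. Our converse uses only one set $\mathcal W$, so it covers this case. It does not cover schemes whose unencrypted links are only computationally secure, such as those that mask the data with a pseudorandom stream.

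### C. Detection of Planted Messages

A *test* assigns an acceptance probability $\phi(v_{\mathcal L})\in[0,1]$ to each tuple of messages.

**Definition 2.** For $\epsilon_e+\epsilon_s<1$, the *detection threshold* $t^*(\epsilon_e,\epsilon_s)$ is the least $t$ for which some test satisfies
$$\mathbb E\phi\ge1-\epsilon_e,\qquad \mathbb E[\phi\mid V_{\mathcal K}=v_{\mathcal K}]\le\epsilon_s\quad\text{whenever }|\mathcal K|=k\text{ and }\imath(v_{\mathcal K})>t. \tag{1}$$

The least such $t$ exists and is nonnegative, because $\imath$ takes finitely many values and (1) fails for $t<\min\imath$. The test is not told which set $\mathcal K$ was planted.

## III. The Screened IS Code and Its Optimality

In this section we describe a code and state the main results. The code has three parts and depends on a test $\phi$.

*Source coding scheme.* Partition $[0,1)$ into half-open intervals $I(v_{\mathcal L})$ of lengths $2^{-\imath(v_{\mathcal L})}$. Alice draws $\Xi$ uniformly from $I(V_{\mathcal L})$ and sets $M_0=\lfloor2^{\ell m}\Xi\rfloor$. This index is exactly uniform. The step is a form of homophonic coding [15].

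*Screening.* With probability $\phi(V_{\mathcal L})$, Alice accepts and sets $M=M_0$. Otherwise she takes $M$ to be a fresh uniform index. Such a replacement is applied to atypical sequences in [7, Lemma 1]. Here the choice of test determines the second-order term.

*IS channel coding scheme.* Alice sends $X_{\mathcal L}=\pi_U(M)$. Each $\pi_u$ is a fixed public bijection from indices to $\ell$-tuples of link symbols.

*Decoding at Bob.* Bob inverts $\pi_U$ and outputs the messages whose interval contains $2^{-\ell m}M$.

**Theorem 1.** *Let $0<\epsilon_e,\epsilon_s<\frac14$.*

*(a) Every $k$-IS code with error $\epsilon_e$ and leakage $\epsilon_s$ satisfies*
$$B\ge t^*(2\epsilon_e,2\epsilon_s)-\log\frac1{\epsilon_e\epsilon_s}.$$

*(b) A screened code with this error and leakage exists whenever $w,m,d$ satisfy*
$$B\ge t^*(\epsilon_e/2,\epsilon_s/2)+2\log(1/\epsilon_s)+4, \tag{2}$$
$$\mathbb E\min\{1,2^{\imath(V_{\mathcal L})-\ell m}\}\le\epsilon_e/2, \tag{3}$$
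$$2^{wm}\ge2\ell+kn\log|\mathcal V|. \tag{4}$$

The proof is in Section IV. From now on $n\to\infty$, the parameters $\ell,k,\epsilon_e,\epsilon_s$ depend on $n$, and
$$\epsilon_e\to0,\qquad\epsilon_s\to0,\qquad\ln\frac1{\epsilon_e\epsilon_s}=O(\sqrt n). \tag{5}$$
Put
$$a=\sqrt{2\ln(1/\epsilon_e)},\qquad b=\sqrt{2\ln(1/\epsilon_s)},\qquad T=a\sqrt\ell+b\sqrt{\ell-k},\qquad\tau=T/k.$$
For a standard normal variable $N$, define
$$\Psi(\tau)=\max\{\mathbb E[Nh(N)]:\ h\ge0,\ \mathbb Eh(N)=1,\ \operatorname{Var}h(N)\le\tau^2\}.$$
Lemma 1 below gives the maximizer.

**Theorem 2.** *Assume (5), $\ln\ell=o(n)$, and $\ln\frac1{\epsilon_e\epsilon_s}=o(\ell-k)$. Then*
$$B^*=knH+(1+o(1))\,\sigma\sqrt n\;x,$$
*where, with $\rho=\min\{\tau^2,\ell/k\}$,*
$$x=\begin{cases}T&\text{if }\tau\to0\quad\text{(dense)},\\[2pt] k\,\Psi(\tau_0)&\text{if }\tau\to\tau_0\in(0,\infty)\quad\text{(critical)},\\[2pt] \sqrt{2k^2\ln\rho+ka^2}&\text{if }\tau\to\infty\quad\text{(sparse)}.\end{cases}$$
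*This value is attained with $d=0$ and $w=\ell-k$. Hence the least link length for these parameters is $nH+(1+o(1))\sigma\sqrt n\,x/k$.*

The proof is in Section V. For an example, let $\ell\to\infty$ with $\ln\ell=O(\sqrt n)$, and take $k=\lceil\ell^\kappa\rceil$ and $\epsilon_e=\epsilon_s=\ell^{-r}$ for a fixed $r>0$.

| Range of $\kappa$ | Asymptotic value of $B^*-knH$ |
|---|---|
| $0<\kappa<\frac12$ | $\sigma k\sqrt{2(1-2\kappa)\,n\ln\ell}$ |
| $\kappa=\frac12$ | $\sigma\sqrt{2\ell n\ln\ln\ell}$ |
| $\frac12<\kappa<1$ | $\sigma\sqrt{8r\,\ell n\ln\ell}$ |

In all three regimes of Theorem 2 we have $x=o(\ell)$, so the overhead is $o(\sqrt n)$ bits per transmitted message.

**Remark 1.** Under the assumptions of Theorem 2, suppose the messages are compressed and decompressed separately, by the same code with independent seeds, as in [4]. Then the compressed length is at least $nH+(1-o(1))\sigma\sqrt{2n\ln(\ell/\epsilon_e)}$. This matches the optimal link length for $k=1$. In the critical and dense regimes, its second-order term is too large by an unbounded factor.

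**Remark 2.** The bijections in Theorem 1 are found by random selection. With $w=\ell$, the value in Theorem 2 is also attained by explicit bijections. In that version the seed is the only hidden quantity.

We now turn to exponentially many messages. For $\Delta\ge0$, define
$$H_\Delta=\max\Big\{\sum_{v\in\mathcal V}p'(v)\log\frac1{p(v)}:\ \mathbb D(p'\|p)\le\Delta\Big\},$$
where $\mathbb D$ is the KL divergence in bits. Then $H_0=H$, and $H_\Delta>H$ for $\Delta>0$.

**Theorem 3.** *Assume (5), $\frac1n\log\ell\to R_\ell<\infty$, and $\frac1n\log k\to R_k<R_\ell$. Then*
$$\frac{B^*}{kn}\to H_\Delta,\qquad\Delta=\max\{R_\ell-2R_k,\,0\}.$$
*The limit is attained with $d=0$ and $w=\ell-k$.*

The proof is in Appendix C. In this range, hiding $(1+o(1))knH$ bits suffices exactly when $R_\ell\le2R_k$. For large $\Delta$ we have $H_\Delta=\log(1/\min p)>\log|\mathcal V|$. Alice must then hide more bits than the $k$ messages occupy before compression.

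**Remark 3.** The dependence on $\ell$ comes from the requirement in [4] that every value $v_{\mathcal K}$ be protected. If the leakage is instead averaged over $v_{\mathcal K}$, then under (5) a hidden length of $knH+O(b\sqrt{kn})$ suffices for every $\ell$. Theorem 3 therefore separates the two criteria at first order.

The three remarks are proved in Appendix D.

## IV. Individual Security as a Detection Problem (Proof of Theorem 1)

### A. Converse

We extract a test from the code. Fix $\mathcal W$ and write $Z=X_{\mathcal W}$. Given $Z=z$, Bob's output lies in a list $\Lambda(z)$ of size at most $2^B$, obtained by varying the seed and the unobserved links. Consider the event
$$\mathcal E=\{p_{V_{\mathcal L}|Z}(V_{\mathcal L}|Z)\ge\epsilon_e2^{-B}\}.$$
We have $V_{\mathcal L}\notin\Lambda(Z)$ with probability at most $\epsilon_e$. The members of $\Lambda(z)$ with posterior below $\epsilon_e2^{-B}$ have total posterior at most $\epsilon_e$. Hence the test $\phi(v_{\mathcal L})=\mathbb P[\mathcal E\mid V_{\mathcal L}=v_{\mathcal L}]$ satisfies $\mathbb E\phi\ge1-2\epsilon_e$.

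Now fix $v_{\mathcal K}$ with $\imath(v_{\mathcal K})>B+\log\frac1{\epsilon_e\epsilon_s}$, and let
$$A=\{z:\ p_{V_{\mathcal K}|Z}(v_{\mathcal K}|z)\ge\epsilon_e2^{-B}\}.$$
Since $2^{-\imath(v_{\mathcal K})}\ge\epsilon_e2^{-B}\,\mathbb P[Z\in A]$, we get $\mathbb P[Z\in A]\le\epsilon_s$. On $\{V_{\mathcal K}=v_{\mathcal K}\}$, the event $\mathcal E$ implies $Z\in A$. Definition 1 therefore gives
$$\mathbb E[\phi\mid V_{\mathcal K}=v_{\mathcal K}]\le\mathbb P[Z\in A\mid V_{\mathcal K}=v_{\mathcal K}]\le2\epsilon_s.$$
This proves (a).

### B. Achievability

Let $t=t^*(\epsilon_e/2,\epsilon_s/2)$, and use a test that attains it.

*Reliability.* Bob errs only if Alice rejects, or if $\Xi$ lies within $2^{-\ell m}$ of the left endpoint of $I(V_{\mathcal L})$. The first event has probability at most $\epsilon_e/2$. The second has probability $\sum_{v_{\mathcal L}}\min\{2^{-\imath(v_{\mathcal L})},2^{-\ell m}\}$, which is at most $\epsilon_e/2$ by (3).

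*Leakage.* Let $\mathcal F$ be either the sure event or an event $\{V_{\mathcal K}=v_{\mathcal K}\}$ with $|\mathcal K|=k$. Since $M_0$ is uniform,
$$\mu_{\mathcal F}(j):=\mathbb P[\text{accept},\,M_0=j\mid\mathcal F]\le\frac{2^{-\ell m}}{\mathbb P[\mathcal F]}. \tag{6}$$
After a rejection, $X_{\mathcal W}$ is exactly uniform. So for every set $A$ of observations,
$$\mathbb P[X_{\mathcal W}\in A\mid\mathcal F]-\frac{|A|}{2^{wm}}=\sum_{u,j}2^{-d}\mu_{\mathcal F}(j)\Big(\mathbf 1[\pi_u(j)_{\mathcal W}\in A]-\frac{|A|}{2^{wm}}\Big). \tag{7}$$
If $\mathbb P[\mathcal F]<2^{-t}$, then $\mu_{\mathcal F}$ has total mass at most $\epsilon_s/2$. In this case (7) is at most $\epsilon_s/2$ for any bijections.

Suppose instead that $\mathbb P[\mathcal F]\ge2^{-t}$. By (6) and (2), the squares of the weights $2^{-d}\mu_{\mathcal F}(j)$ sum to at most
$$2^{t-d-\ell m}=2^{t-B-wm}\le(\epsilon_s/4)^2\,2^{-wm}.$$
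Choose the $\pi_u$ independently and uniformly. For each $u$, the indicators in (7) are a random permutation of a fixed binary vector, and so are negatively associated [16]. The moment generating function of their weighted sum is therefore at most that of independent copies, and Hoeffding's bound applies. Thus (7) exceeds $\epsilon_s/4$ with probability at most $\exp(-2\cdot2^{wm})$.

By (4), the number of triples $(\mathcal W,\mathcal F,A)$ is at most $4^\ell|\mathcal V|^{kn}2^{2^{wm}}\le2^{2\cdot2^{wm}}$. A union bound gives one choice of bijections that works for all of them. For this choice, $p_{X_{\mathcal W}}$ is within $\epsilon_s/4$ of uniform, and every conditional law is within $\epsilon_s/2$ of uniform. The triangle inequality proves (b). ∎

## V. Optimal Tests and Planted Messages (Proof of Theorem 2)

Normalize the self-information and the threshold by
$$G_i=\frac{\imath(V_i)-nH}{\sigma\sqrt n},\qquad S_{\mathcal K}=\sum_{i\in\mathcal K}G_i,\qquad x^*=\frac{t^*(\epsilon_e,\epsilon_s)-knH}{\sigma\sqrt n}.$$
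The main task is to prove $x^*/x\to1$. It suffices to show that every subsequence has a further subsequence on which this holds, so we pass to subsequences when separating cases. Throughout, $\eta>0$ is an arbitrarily small constant, and inequalities hold for large $n$.

The variable $G=G_1$ is a standardized sum of $n$ bounded i.i.d. terms. We use three standard facts, the last of which is the moderate deviation theorem [17, Section 3.7].

- **(G1)** $G$ converges in law to $N$, and $\sup_n\mathbb Ee^{\lambda|G|}<\infty$ for each fixed $\lambda$.
- **(G2)** $\ln\mathbb Ee^{\lambda G}=(1+o(1))\lambda^2/2$ if $\lambda=o(\sqrt n)$.
- **(G3)** $\ln\mathbb P[G\ge y]=-(1+o(1))y^2/2$ if $y\to\infty$ and $y=o(\sqrt n)$.

The assumptions give $a,b\to\infty$ and $a+b=o(\sqrt{\ell-k})$, so $T=o(\ell)$. Hence $k=o(\ell)$ in the critical and sparse regimes, and $\rho\to\infty$ in the sparse regime. In the dense and critical regimes, $k\to\infty$.

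Let $f_y(u)=\max\{u-y,0\}$, and let $\mu_y$ and $s_y$ be the mean and standard deviation of $f_y(N)$. The next lemma is an instance of a known duality for $\chi^2$ constraints [18]. Appendix A gives a direct proof.

**Lemma 1.** *For each $\tau_0>0$ there is $y$ with $s_y=\tau_0\mu_y$. For this $y$, we have $\Psi(\tau_0)=y+\mu_y+\tau_0s_y>0$, and $h=f_y/\mu_y$ is a maximizer.*

### A. Upper Bounds on the Threshold

Let $f$ be a function with $f(u)\ge u-y$ for all $u$. Put $\mu=\mathbb Ef(G)$ and $\xi_i=f(G_i)-\mu$. Suppose that
$$\mathbb P\Big[\sum_{i\le\ell}\xi_i>r_e\Big]\le\epsilon_e,\qquad\mathbb P\Big[\sum_{i\le\ell-k}\xi_i<-r_s\Big]\le\epsilon_s. \tag{8}$$
Then
$$x^*\le k(y+\mu)+r_e+r_s. \tag{9}$$
To see this, accept exactly when $\sum_{i\le\ell}\xi_i\le r_e$. If $S_{\mathcal K}$ exceeds the right side of (9), then $\sum_{i\in\mathcal K}\xi_i>r_e+r_s$. Acceptance then requires $\sum_{i\notin\mathcal K}\xi_i<-r_s$, which has conditional probability at most $\epsilon_s$.

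*Dense and critical regimes.* In the dense regime take $f(u)=u$, $y=0$ and $s=1$. In the critical regime take $f=f_y$ and $s=s_y$, with $y$ from Lemma 1. By (G1) and Taylor's theorem, $\ln\mathbb Ee^{\lambda\xi_1}=(1+o(1))\lambda^2s^2/2$ whenever $\lambda\to0$. Chernoff's bound with $\lambda=a/(s\sqrt\ell)$ and $\lambda=-b/(s\sqrt{\ell-k})$ gives (8) for
$$r_e=(1+\eta)sa\sqrt\ell,\qquad r_s=(1+\eta)sb\sqrt{\ell-k}.$$
Thus $x^*\le k(y+\mu)+(1+\eta)sT$. In the dense regime $y+\mu=0$, and in the critical regime $\mu\to\mu_y$. In both cases $\limsup x^*/x\le1$.

*Sparse regime with $\rho=\tau^2$.* Take $y=(1+\eta)\sqrt{2\ln\rho}$ and $f=f_y$. Here $y\to\infty$ and $y=o(\sqrt n)$. Since $u^2\le e^u$ for $u\ge0$, and $y\ge2$, fact (G2) gives
$$\mathbb E\big[f(G)^2e^{f(G)}\big]\le\mathbb Ee^{y(G-y)}\le1/\rho.$$
In particular, $\mu\le1$. The inequality $e^u\le1+u+\frac12u^2e^{|u|}$ then gives $\ln\mathbb Ee^{\lambda\xi_1}\le\lambda^2/(2\rho)$ for $|\lambda|\le1$.

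Take $r_e=r_s=2k$ and $\lambda=\pm k\rho/\ell$, which is allowed because $\rho\le\ell/k$. Each probability in (8) is at most
$$\exp\Big(-\frac{3k^2\rho}{2\ell}\Big)=\exp\Big(-\frac{3T^2}{2\ell}\Big)\le\min\{\epsilon_e,\epsilon_s\},$$
where we used $\ell-k\ge\ell/3$. Hence $x^*\le k(y+5)\le(1+\eta+o(1))x$.

*Sparse regime with $\rho=\ell/k$.* Accept exactly when $S_{\mathcal K}\le(1+\eta)x$ for every $k$-set $\mathcal K$. Any planted value above this level is always rejected. Apply a union bound and (G2) with $\lambda=(1+\eta)x/k=o(\sqrt n)$. The rejection probability under the source is at most
$$(e\rho)^k\exp\big(-(1-o(1))(1+\eta)^2(k\ln\rho+a^2/2)\big)\le\epsilon_e.$$
Hence $x^*\le(1+\eta)x$.

### B. Lower Bounds on the Threshold

We use two ways of planting messages. The first gives a bound valid for all $n$.

**Lemma 2.** *Let $L=\lfloor\ell/k\rfloor$ and $q=\mathbb P[G\ge y]>0$. If $\epsilon_e\big(1+\frac1{qL}\big)^k<(1-\epsilon_s)^2$, then $x^*\ge ky$.*

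*Proof.* Suppose $x^*<ky$, and let $\phi$ attain the threshold. Take $k$ disjoint blocks of $L$ indices, and choose one index uniformly in each. Draw the chosen messages conditionally on $G_i\ge y$, and draw all others from the source. By (1), the test rejects with probability at least $1-\epsilon_s$.

The likelihood ratio of this law to the source law is
$$R=\prod_{\text{blocks}}\frac1{qL}\sum_{i\in\text{block}}\mathbf 1[G_i\ge y],\qquad\text{and}\qquad\mathbb ER^2=\Big(1+\frac{1-q}{qL}\Big)^k.$$
Cauchy–Schwarz gives $(1-\epsilon_s)^2\le(\mathbb E[R(1-\phi)])^2\le\epsilon_e\,\mathbb ER^2$, a contradiction. ∎

The second construction raises the self-information of the planted messages and slightly lowers that of the others. The two changes partly cancel, which makes the planting harder to detect. Define
$$\zeta=\frac1\tau\Big(\frac a{\sqrt\ell}+\frac b{\sqrt{\ell-k}}\Big),\qquad\text{so that}\qquad\zeta\tau\to0\quad\text{and}\quad\zeta\le\frac k{\ell-k}. \tag{10}$$

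**Lemma 3.** *Under the assumptions of Theorem 2, suppose $k\to\infty$. Let $h=h_n(G)\ge0$ satisfy $\mathbb Eh=1$ and $\nu:=\mathbb E[Gh]>0$. If*
$$\operatorname{Var}h\le(1+o(1))\tau^2,\qquad\zeta\|h-1\|_\infty\to0,\qquad1+\mathbb E[G^2h]=o(k\nu^2),$$
*then $x^*\ge(1-o(1))k\nu$.*

The proof is in Appendix B. We now apply the two lemmas.

*Dense regime.* Let $\chi_C$ clip its argument to $[-C,C]$, and take
$$h=1+\tau\big(\chi_C(G)-\mathbb E\chi_C(G)\big).$$
Then $\|h-1\|_\infty\le2C\tau\to0$. Clipping does not increase variance, so $\operatorname{Var}h\le\tau^2$. By (G1), $\nu/\tau\to\mathbb E[N\chi_C(N)]>0$. Also $\mathbb E[G^2h]\le2$ and $k\tau^2=T^2/k\ge a^2\to\infty$. By (10), Lemma 3 applies. Letting $C\to\infty$ after $n\to\infty$ gives $\liminf x^*/T\ge1$.

*Critical regime.* Take $y$ from Lemma 1, let $\bar f=\min\{f_y,C\}$ for a large constant $C$, and set
$$h=1+\frac{\bar f(G)-\mathbb E\bar f(G)}{\mu_y}.$$
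This function is bounded. It is nonnegative because $\mathbb E\bar f(G)\to\mathbb E\bar f(N)<\mu_y$. Its variance has a limit of at most $s_y^2/\mu_y^2=\tau_0^2$. Moreover $\nu\to\mathbb E[N\bar f(N)]/\mu_y$, which tends to $\Psi(\tau_0)$ as $C\to\infty$. Lemma 3 gives $\liminf x^*/k\ge\Psi(\tau_0)$.

*Sparse regime with $a^2=O(k)$.* Here $k\to\infty$ and $x\sim k\sqrt{2\ln\rho}$. Take
$$y=(1-\eta)\sqrt{2\ln\rho},\qquad q=\mathbb P[y\le G<2y],\qquad h=\mathbf 1[y\le G<2y]/q.$$
By (G3), $1/q\le\rho^{1-\eta}$. Thus $\operatorname{Var}h\le\tau^2$, and (10) gives $\zeta\|h-1\|_\infty=O(\rho^{-\eta})$. Also $\nu\ge y$ and $\mathbb E[G^2h]\le4y^2$. Lemma 3 gives $x^*\ge(1-\eta-o(1))x$.

*Sparse regime with $a^2/k\to\infty$.* Take $y=(1-\eta)x/k$, $q=\mathbb P[G\ge y]$ and $u=a^2/(2k)$. By (G3), $1/q\le(\rho e^u)^{1-\eta}$. Since $\rho\le\ell/k\le2L$,
$$\epsilon_e\Big(1+\frac1{qL}\Big)^k\le e^{-ku}\big(3e^{(1-\eta)u}\big)^k=\big(3e^{-\eta u}\big)^k\to0.$$
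Lemma 2 gives $x^*\ge(1-\eta)x$. This completes the proof that $x^*/x\to1$.

### C. From the Threshold to the Code

Doubling or halving $\epsilon_e$ and $\epsilon_s$ preserves the assumptions and changes $x$ by a factor $1+o(1)$. Since $x\to\infty$, the additive terms in Theorem 1 are $O(\sqrt n)=o(\sqrt n\,x)$. Theorem 1(a) therefore gives the lower bound on $B^*$.

For the upper bound, take $d=0$, $w=\ell-k$ and
$$2^m=\big\lceil2^{\,nH+(1+\eta)\sigma\sqrt n\,x/k}\big\rceil.$$
Rounding adds $O(k2^{-nH})=o(1)$ to $B=km$. Condition (2) holds because $x^*/x\to1$. Condition (4) holds because $2^{wm}\ge2^{nH}$ and $\ln\ell=o(n)$.

For (3), we use $\ell x/k\ge a\sqrt\ell$. In the dense regime this follows from $x\ge a\sqrt\ell$. In the other regimes, $x/k$ is bounded away from zero and $a=o(\sqrt\ell)$. With $\lambda=a/\sqrt\ell\le\sigma\sqrt n\ln2$, the left side of (3) is at most
$$\mathbb E\exp\big(\lambda(S_{\mathcal L}-(1+\eta)a\sqrt\ell)\big)=\exp\big(-(1+2\eta-o(1))a^2/2\big)\le\epsilon_e/2.$$
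Theorem 1(b) applies, and $\eta$ was arbitrary. ∎

## VI. Conclusions and Future Work

The hidden length needed for individual security is governed by how much self-information can be planted in $k$ messages without detection. For a known memoryless source, this gives the exact second-order cost in the range of Theorem 2 and the exact first-order cost in the range of Theorem 3.

Theorem 2 does not cover bounded $\ell-k$ or non-vanishing error and leakage. Our codes also use private randomness, whose amount we have not minimized, and the seedless codes are not explicit. An efficient seedless code with the optimal link length remains to be found.

## Appendix A: The Critical Constant (Proof of Lemma 1)

The ratio $s_y/\mu_y$ is continuous in $y$. It tends to $0$ as $y\to-\infty$, since $s_y\le1$ and $\mu_y\ge-y$. It tends to infinity as $y\to\infty$, since Cauchy–Schwarz gives $1+s_y^2/\mu_y^2\ge1/\mathbb P[N>y]$. So some $y$ satisfies $s_y=\tau_0\mu_y$.

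For any feasible $h$,
$$\mathbb E[Nh]\le y+\mathbb E[f_yh]=y+\mu_y+\operatorname{Cov}(f_y,h)\le y+\mu_y+\tau_0s_y.$$
The function $h=f_y/\mu_y$ is feasible and makes both inequalities equalities. The value is positive because $y+\mu_y=\mathbb E\max\{N,y\}>0$. ∎

## Appendix B: Two-Sided Planting (Proof of Lemma 3)

Fix $0<\eta<\frac14$. All densities are taken with respect to the law of one message.

### A. A Change of Measure

Let $z\to\infty$. Let $r=r_n$ be a density with $\|r-1\|_\infty\to0$, and let $j=j_n$ satisfy $j\operatorname{Var}r\le(1-\eta)z^2$. We claim that
$$\mathbb E\Big[\psi\prod_{i\le j}r(V_i)\Big]\to0 \tag{11}$$
uniformly over $[0,1]$-valued functions $\psi$ of $j$ messages with $\mathbb E\psi\le e^{-z^2/2}$.

By Hölder's inequality, the left side is at most $(\mathbb E\psi)^{\eta/(1+\eta)}(\mathbb Er^{1+\eta})^{j/(1+\eta)}$. By Taylor's theorem,
$$\mathbb Er^{1+\eta}\le1+(1+o(1))\tfrac12\eta(1+\eta)\operatorname{Var}r.$$
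The logarithm of the bound is therefore at most
$$\frac{\eta z^2}{2(1+\eta)}\big(-1+(1+o(1))(1-\eta^2)\big),$$
which tends to $-\infty$. This proves (11).

### B. The Planted Law

Suppose that $x^*\le(1-4\eta)k\nu$ along a subsequence, and let $\phi$ attain the threshold. Set
$$k_0=\frac{k(\ell-k)}\ell,\qquad\theta=\frac{k-\eta k_0}\ell,\qquad g=(1-\eta)(h-1),$$
$$\alpha=\frac{\theta a\sqrt\ell}T,\qquad\beta=\frac{\theta\, b\sqrt{\ell-k}}{(1-\theta)T}.$$
Then $k_0\ge\frac12\min\{k,\ell-k\}\to\infty$ and $\theta-(1-\theta)\beta=\alpha$. Since $\theta\le k/\ell$,
$$\alpha\le\frac a{\tau\sqrt\ell},\qquad\beta\le\frac b{\tau\sqrt{\ell-k}}.$$
In particular $\alpha,\beta\le\zeta$, so $\|\alpha g\|_\infty$ and $\|\beta g\|_\infty$ tend to zero. The variance assumption on $h$ gives
$$\ell\operatorname{Var}(\alpha g)\le(1-\eta)a^2,\qquad(\ell-k)\operatorname{Var}(\beta g)\le(1-\eta)b^2. \tag{12}$$

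Put each index in a random set $\mathcal J$ independently with probability $\theta$. Given $\mathcal J$, draw the messages independently, with density $1+g$ inside $\mathcal J$ and density $1-\beta g$ outside it. We compute the acceptance probability under this law in two ways.

*The test accepts with probability tending to one.* After averaging over $\mathcal J$, the messages are i.i.d. with density
$$\theta(1+g)+(1-\theta)(1-\beta g)=1+\alpha g.$$
By (12), we may apply (11) with $\psi=1-\phi$, $j=\ell$ and $z=a$.

*The test accepts with probability tending to zero.* The size $|\mathcal J|$ has mean $k-\eta k_0$ and variance at most $2k_0$. By Chebyshev's inequality, with probability tending to one,
$$0\le k-|\mathcal J|\le2\eta k_0.$$
Condition on such a set $\mathcal J$, and extend it to a $k$-set $\mathcal K$ by adding the smallest unused indices. By (10), $1+\beta\le\ell/(\ell-k)$. The conditional mean of $S_{\mathcal K}$ is therefore
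$$(1-\eta)\nu\big(k-(1+\beta)(k-|\mathcal J|)\big)\ge(1-3\eta)k\nu.$$
Its conditional variance is at most $k(2+\mathbb E[G^2h])=o(k^2\nu^2)$. Hence $S_{\mathcal K}>x^*$ with probability tending to one.

Condition further on a value $v_{\mathcal K}$ with $S_{\mathcal K}>x^*$. By (1), the function $\psi=\phi(v_{\mathcal K},\cdot)$ has mean at most $\epsilon_s$ under the source. Under the planted law, the other $\ell-k$ messages are i.i.d. with density $1-\beta g$. By (12), we may apply (11) with $j=\ell-k$ and $z=b$. The conditional acceptance probability tends to zero, uniformly in $\mathcal J$ and $v_{\mathcal K}$.

The two conclusions contradict each other. Hence $x^*>(1-4\eta)k\nu$ for all large $n$. ∎

## Appendix C: Exponentially Many Messages (Proof of Theorem 3)

We first show that $t^*/(kn)\to H_\Delta$. We use the method of types: a message of type $p'$ has self-information $n\sum_vp'(v)\log(1/p(v))$, and this type has probability $2^{-n\mathbb D(p'\|p)+O(\log n)}$.

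*Upper bound.* Let $y=\sqrt n(H_\Delta+\eta-H)/\sigma$. The distributions $p'$ with $\sum_v p'(v)\log(1/p(v))\ge H_\Delta+\eta$ form a compact set, possibly empty, on which $\mathbb D(p'\|p)>\Delta$. Hence $\mathbb P[G>y]\le2^{-n(\Delta+\eta')}$ for some $\eta'>0$. Since $f_y(G)=O(\sqrt n)$,
$$\mathbb Ef_y(G)^2=O\big(n2^{-n(\Delta+\eta')}\big).$$
Take $f=f_y$ and $r_e=r_s=k$. By Chebyshev's inequality, both probabilities in (8) are at most $\ell\,\mathbb Ef_y(G)^2/k^2\le2^{-n(\eta'-o(1))}$. By (5), this is below $\epsilon_e$ and $\epsilon_s$. Then (9) gives $x^*\le k(y+3)$, so $t^*\le kn(H_\Delta+\eta+o(1))$.

*Lower bound for $\Delta>0$.* Mixing a maximizer in the definition of $H_\Delta$ with a little of $p$ gives a distribution with divergence below $\Delta$ and objective above $H_\Delta-\eta$. So for $y=\sqrt n(H_\Delta-\eta-H)/\sigma$, we have $q=\mathbb P[G\ge y]\ge2^{-n(\Delta-\eta')}$ for some $\eta'>0$. It follows that $k/(qL)\le2k^2/(q\ell)\to0$. Lemma 2 gives $t^*\ge kn(H_\Delta-\eta)$.

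*Lower bound for $\Delta=0$.* Averaging (1) over $v_{\mathcal K}$ for one fixed $\mathcal K$ gives $1-\epsilon_e\le\epsilon_s+\mathbb P[\imath(V_{\mathcal K})\le t^*]$. The law of large numbers then gives $t^*\ge kn(H-\eta)$.

These bounds also hold when $\epsilon_e$ and $\epsilon_s$ are doubled or halved, so Theorem 1(a) proves the converse. For achievability, take $d=0$, $w=\ell-k$ and $m=\lceil n(H_\Delta+\eta)\rceil$. Condition (2) follows from the limit just proved. The left side of (3) is $e^{-\Omega(\ell n)}$ by Chernoff's bound, since $m\ge n(H+\eta)$. Condition (4) holds because $w\ge\ell/2$. ∎

## Appendix D: Separate Compression, Explicit Mixing and Average Leakage

*Remark 1.* The decompression errors of the $\ell$ messages are independent, so each has probability at most $2\epsilon_e/\ell$. For each value of the seed, a code of length $\tilde n$ has at most $2^{\tilde n}$ decoder outputs. Its error probability is therefore at least $\mathbb P[\imath(V_1)\ge\tilde n+s]-2^{-s}$ for every $s$. With $s=\log(\ell/\epsilon_e)=o(n)$, we obtain
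$$\mathbb P[\imath(V_1)\ge\tilde n+s]\le3\epsilon_e/\ell.$$
The stated bound follows from (G3) and $s=o(\sqrt{ns})$. For $k=1$, Theorem 2 gives $x=\sqrt{2\ln(\ell/\epsilon_e)}$. In the critical and dense regimes it gives $x/k=O(1)$.

*Remark 2.* We use the small-bias masking of [8], [9]. Take $w=\ell$ and $m=\lceil n(H+\eta)\rceil$, so that (3) holds, and identify indices with strings of $\ell m$ bits. Use the test from Section V-A for $(\epsilon_e/2,\epsilon_s/2)$, and let $t$ be its level in (1).

By [19], for each $\gamma\in(0,1)$ there is an explicit map $\Gamma$ from $d=2\log(\ell m/\gamma)+O(1)$ bits to $\ell m$ bits such that every nontrivial character of $\Gamma(U)$ has mean at most $\gamma$ in absolute value. Set $\pi_u(j)=j\oplus\Gamma(u)$.

If $\mathbb P[\mathcal F]\ge2^{-t}$, then (6) gives $2^{\ell m}\sum_j\mu_{\mathcal F}(j)^2\le2^t$. Cauchy–Schwarz and Parseval's identity then bound (7) by $\frac12\gamma2^{t/2}$. With $\gamma=\frac12\epsilon_s2^{-t/2}$ this is $\epsilon_s/4$, as required in Section IV-B. Hence
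$$B=d=t+2\log(\ell m/\epsilon_s)+O(1).$$
It remains to check that the added terms are $o(\sqrt n\,x)$. Since $\ln\ell=o(n)$, it suffices that $x\ge\sqrt{\ln\ell}$. In the dense and critical regimes, $x=\Omega(\sqrt\ell)$. In the sparse regime, $x\ge k\sqrt{2\ln\rho}$, and either $k\ge\ell^{1/4}$ or $\rho\ge\sqrt\ell$.

*Remark 3.* Take $\phi\equiv1$, $w=\ell$, and $m$ large enough for (3) and (4). By Hoeffding's inequality, some $t=knH+O(b\sqrt{kn})$ satisfies $\mathbb P[\imath(V_{\mathcal K})>t]\le\epsilon_s/2$. Let $d=\lceil t+2\log(1/\epsilon_s)+4\rceil$. Section IV-B gives leakage at most $\epsilon_s/2$ for every value with $\imath(v_{\mathcal K})\le t$. The remaining values contribute at most $\epsilon_s/2$ to the average. By (5), $B=d=knH+O(b\sqrt{kn})$. ∎
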